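\documentclass{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand\E{\mathbb{E}}
\renewcommand\P{\mathbb{P}}
\newcommand\one{\mathbf{1}}
\newcommand\ii{\mathrm{i}}
\newcommand\HS{\mathrm{HS}}
\newcommand\cF{\mathcal{F}}
\newcommand\Ex{\mathcal{E}}
\DeclareMathOperator\Tr{Tr}
\DeclareMathOperator\Cov{Cov}
\DeclareMathOperator\diag{diag}

\title[Critical weight correlation for Jacobian stability]{On the Critical Weight Correlation for Jacobian Stability in Dense and Pruned Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
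The Jacobian of a wide ReLU network is known to remain stable in depth when independent weights are pruned and rescaled, and when dense weights are very weakly correlated. We ask what happens when correlated weights are pruned. Consider Gaussian layers whose pairwise correlations are at most $\rho$ in absolute value and otherwise arbitrary. Let $d$ be the effective fan-in after random or magnitude pruning, which is the width if nothing is pruned. In the usual model with independent Bernoulli gates, we prove that the Jacobian norm has its i.i.d.\ limit for every such covariance if and only if $\rho d\to0$. If $\rho d\to c$, its expectation is sub-exponential in depth for every such covariance if and only if $c\le\pi$. Beyond this value, the worst growth at depth $L$ is of order $(c/\pi)^{L/2}$. Pruning therefore increases the correlation that a network tolerates. The proofs rest on a dimension-free comparison of traces for correlated Gaussian matrices.
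\end{abstract}

\maketitle

\section{Introduction}

Gradients are carried through a deep network by its input-output Jacobian, and training is difficult when the norm of this matrix is exponentially large or small in the depth. For ReLU networks of width $n$ with independent weights, the variance $2/n$ avoids both problems, and the resulting Jacobian is well understood \cite{PSG,HN,Yang}.

Dadoun, Hayou, Salam, Seddik and Youssef \cite{DHSSY} extended this theory in two separate directions. They showed that the Jacobian norm keeps its i.i.d.\ limit when independent weights are pruned and rescaled, and also when dense Gaussian weights have correlations $o(n^{-3/2}/\log n)$. The discussion of their simulations points to $1/n$ as the relevant scale. Particular covariances at that scale were studied by mean-field methods in \cite{LS,SS}. For a single Gaussian matrix constrained only by a bound on its correlations, the best result we know is due to Banerjee, Mukherjee and Pal \cite[Theorem~1, Remarks~2 and~3]{BMP}. They show that the top eigenvalue converges almost surely to the edge of the semicircle if the correlations are $O(1/(n\log^\tau n))$ with $\tau>4$, and that this can fail at order $1/n$. See \cite{FH} for sample covariance matrices.

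These general results stop below the scale at which correlations have any effect, so they do not tell us when stability is lost. Nor do they say how correlation and pruning interact, although the weights that one prunes in practice are rarely independent. We ask: \emph{how much correlation can a pruned network tolerate?} The answer depends only on the product of the correlation level $\rho$ and an effective fan-in $d$.
\begin{itemize}
\item \emph{Universality.} The Jacobian norm has its i.i.d.\ limit for every covariance if and only if $\rho d\to0$ (Theorems~\ref{thm:outliers} and~\ref{thm:pi}). For dense networks the condition is $\rho=o(1/n)$, with no logarithm.
\item \emph{Stability.} If $\rho d\to c$, the Jacobian is stable for every covariance if and only if $c\le\pi$ (Theorem~\ref{thm:pi}).
\end{itemize}
If a fraction $p$ of the weights is kept, the critical correlation is thus asymptotic to
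\[
\frac{\pi}{n}\ \ \text{(no pruning)},\qquad
\frac{\pi}{np}\ \ \text{(random pruning)},\qquad
\frac{\pi}{2np\log(1/p)}\ \ \text{(magnitude pruning, $p\to0$)}.
\]

We now describe the model. Throughout, $\xi$ denotes a standard Gaussian variable. An $n\times n$ matrix $Z=(Z_a)_{a\in[n]^2}$ is \emph{$\rho$-correlated} if its entries are jointly Gaussian, centered, of variance one, and $|\E Z_aZ_b|\le\rho$ for $a\ne b$. We prune it with a mask $B$ given by one of two rules from \cite{DHSSY}:
\begin{itemize}
\item[(R)] the $B_a$ are i.i.d.\ Bernoulli variables of parameter $p_n\in(0,1]$, independent of $Z$;
\item[(M)] $B_a=\one\{|Z_a|>t_n\}$, where $t_n\to\infty$.
\end{itemize}
The dense network is (R) with $p_n=1$. The retained variance, the effective fan-in and the rescaled weights are
\[
q:=\E B_aZ_a^2,\qquad d:=nq,\qquad X:=\sqrt{2/d}\;B\odot Z .
\]
With $p=\E B_a$, we have $q=p$ under (R) and $q\sim2p\log(1/p)$ under (M). We always assume that $d\gg\log^9n$, which covers the sparsity ranges of \cite[Theorems~4.1 and~4.2]{DHSSY}.

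Let $X_1,\dots,X_L$ be independent matrices obtained in this way from $\rho_n$-correlated matrices $Z_1,\dots,Z_L$. The network $Y_0=W_{\rm in}x$, $Y_l=X_l\phi(Y_{l-1})$, with $\phi(z)=\max(z,0)$, has Jacobian
\begin{equation}\label{eq:J}
J:=X_LD_{L-1}\cdots X_1D_0
\end{equation}
with respect to $Y_0$, where $D_l=\diag\phi'(Y_l)$. As in \cite{PSG,DHSSY}, we take the diagonal entries of the gates $D_l$ to be i.i.d.\ Bernoulli$(1/2)$ and independent of the weights. Section~\ref{sec:gates} gives the exact relation between this model and the actual gates. For other matrices $A_1,\dots,A_L$, we write $J_A$ for the product \eqref{eq:J} built on them. The following is \cite[Definition~1.1]{DHSSY}, with the order of limits made explicit.

\begin{definition}[Stable Jacobian]
The Jacobian is stable if $\liminf_n\E\|J\|$ and $\limsup_n\E\|J\|$ are both $e^{o(L)}$ as $L\to\infty$.
\end{definition}

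We write $\|\cdot\|$, $\|\cdot\|_{\HS}$ and $\|\cdot\|_*$ for the spectral, Hilbert--Schmidt and nuclear norms, and $\|A\|_{L^\alpha}=(\E\|A\|^\alpha)^{1/\alpha}$. The abbreviation w.h.p.\ means with probability tending to one. Limits are taken as $n\to\infty$ with $L$ fixed, unless stated otherwise. The law of $Z_l$ may depend arbitrarily on $l$ and $n$, so asymptotic statements proved for all such sequences hold uniformly over these laws.

\section{Jacobian with Independent Weights}

Let $G_1,\dots,G_L$ be independent with i.i.d.\ $\mathcal N(0,2/n)$ entries, and put
\[
\lambda_L^2:=\min_{u>0}\frac{(1+u)(1+2u)^L}{u}.
\]
Then $\lambda_1=1+\sqrt2$ and $2L\le\lambda_L^2\le e(2L+1)$. We use the following known facts.

\begin{theorem}[The independent case]\label{thm:known}\leavevmode
\begin{enumerate}
\item[(a)] For each $k$, $n^{-1}\Tr(J_GJ_G^\top)^k$ converges in $L^2$ to a constant $\mathfrak m_k$, and $\mathfrak m_k^{1/2k}\to\lambda_L$ as $k\to\infty$.
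\item[(b)] Suppose that the entries of $A_1,\dots,A_L$ are independent of each other and of the gates, centered, of variance $2/n$, and that $(\E\max_{l,a}A_{l,a}^2)^{1/2}\log^4n\to0$. Then $\|J_A\|\to\lambda_L$ in probability.
\end{enumerate}
\end{theorem}

Part (a) is asymptotic freeness, the limit having $S$-transform $(1+2u)^{-L}$ \cite{PSG}. For $A=G$, part (b) follows from the strong asymptotic freeness of real Gaussian and deterministic matrices \cite{Sch,FSW}. The general case is \cite[Theorem~3.1(A)]{DHSSY}, which builds on \cite{BrvH}. Concentration upgrades (b) to high moments.

\begin{lemma}[High moments]\label{lem:high}
Let $A_1,\dots,A_L$ be as in (b), and let $\cF$ be a $\sigma$-field for which the gates are measurable. Suppose that, given $\cF$, the entries are independent and are either all bounded by $R_n$, or all Gaussian with standard deviation at most $R_n$. If $k=k_n\ge1$ and $R_n^2k\to0$, then there are events $\Omega_n\in\cF$ with $\P(\Omega_n)\to1$ on which, uniformly,
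\[
\E[\|A_l\|^k\mid\cF]^{1/k}\le5,\qquad \E[\|J_A\|^k\mid\cF]^{1/k}\le\lambda_L+o(1).
\]
\end{lemma}

\begin{proof}
By Talagrand's inequality or Gaussian concentration \cite{BLM}, a convex $1$-Lipschitz function of one layer is within $CR_n\sqrt k=o(1)$ of its conditional mean in the conditional $L^k$ norm. Write $A_l=A_lD_0+A_l(I-D_0)$ and apply (b) with $L=1$ to each term. This gives $\|A_l\|\le2\lambda_1+o(1)$ w.h.p. Hence the same bound holds w.h.p.\ for $\E[\|A_l\|\mid\cF]$, and the first claim follows because $2\lambda_1<5$.

The function $\|J_A\|$ is convex in $A_l$, with Lipschitz constant $\prod_{j\ne l}\|A_j\|$. Integrate out the layers one at a time. On the event just obtained, $\|J_A\|$ is then within $CL5^{L-1}R_n\sqrt k$ of its conditional mean in conditional $L^k$. By (b), this mean tends to $\lambda_L$ in probability.
\end{proof}

\section{A Dimension-Free Comparison of Traces}

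Our main tool compares \emph{unnormalized} traces with an error that does not grow with the dimension, so that it detects a single outlier. Testing a trace against a function that vanishes on the bulk goes back to \cite{HT}. The double integration by parts that isolates a crossing term is in the spirit of \cite{BBvH}. The norm bounds there require the covariance operator of the matrix to have small norm, which fails at correlation $1/n$. We use its Hilbert--Schmidt norm, which stays bounded.

For an $M\times M$ matrix $A$, let $|A|_1:=M^{-1}\sum_{i,j}|A_{ij}|$, so that $|A|_1\le\|A\|_{\HS}$. The covariance tensor of a random matrix $H$ is $(\Cov(H_{ij},H_{kl}))_{ij,kl}$.

\begin{theorem}[Trace comparison]\label{thm:trace}
Let $H_0,H_1$ be real symmetric Gaussian $M\times M$ matrices with the same mean and with covariance tensors $C_0,C_1$. Suppose that $0\le\varepsilon\le\kappa$ and
\[
\max_{i,j,k,l}|(C_1-C_0)_{ij,kl}|\le\frac{\varepsilon}{M^2},\qquad
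\|C_0\|_{\HS}\le\kappa,\qquad \sup_{s\in\mathbb R}|\E e^{\ii sH_0}|_1\le\kappa .
\]
Then, with $C$ depending only on $\kappa$,
\[
\bigl|\E\Tr e^{\ii sH_1}-\E\Tr e^{\ii sH_0}\bigr|\le C\varepsilon s^2e^{C|s|^{2/3}}\qquad(s\in\mathbb R).
\]
\end{theorem}

\begin{proof}
We may take $s\ge0$. Let $\Delta=C_1-C_0$, and let $H_t$ be Gaussian with the common mean and covariance $C_t=C_0+t\Delta$. Then $\|\Delta\|_{\HS}\le\varepsilon$ and $\|C_t\|_{\HS}\le2\kappa$ for $t\in[0,1]$. Write $U(s)=e^{\ii sH_t}$, and fix a deterministic complex matrix $Q$ with $\|Q\|\le1$. Gaussian interpolation and Duhamel's formula give
\begin{equation}\label{eq:interp}
\frac{d}{dt}\E\Tr QU(s)=-\int_{s_1+s_2+s_3=s}\ \sum_{i,j,k,l}\Delta_{ij,kl}\,\E\bigl[U(s_2)_{jk}V_{li}\bigr]\,ds_1ds_2,
\end{equation}
where $V=U(s_3)QU(s_1)$ and $s_1,s_2,s_3\ge0$. Split the expectation into a product of means and a bilinear covariance. The means contribute at most $\varepsilon|\E U(s_2)|_1|\E V|_1$ to the sum.

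For the covariance, we use the Gaussian identity
\[
\Cov(f(H_t),g(H_t))=\int_0^1\sum_{i',j',k',l'}(C_t)_{i'j',k'l'}\,\E\bigl[\partial_{i'j'}f(H_t)\,\partial_{k'l'}g(H_t^\tau)\bigr]\,d\tau,
\]
where $H_t^\tau$ is a copy of $H_t$ whose cross-covariance with $H_t$ is $\tau C_t$. By Duhamel's formula, $\partial_{i'j'}U(s_2)_{jk}$ is an integral, over an interval of length $s_2$, of terms $A^1_{ji'}A^2_{j'k}$. Likewise, $\partial_{k'l'}V_{li}$ is an integral of total length $s_1+s_3$ of terms $A^3_{lk'}A^4_{l'i}$. The four matrices have norm at most one and do not depend on the indices. In the sum
\[
\sum\Delta_{ij,kl}\,(C_t)_{i'j',k'l'}\,A^1_{ji'}A^2_{j'k}A^3_{lk'}A^4_{l'i},
\]
each index of $\Delta$ is joined to exactly one index of $C_t$. Up to a permutation of indices, this sum pairs $\Delta$ with the image of $C_t$ under a tensor product of four contractions. Its modulus is therefore at most $\|\Delta\|_{\HS}\|C_t\|_{\HS}\le2\kappa\varepsilon$. Thus \eqref{eq:interp} yields
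\begin{equation}\label{eq:master}
\Bigl|\frac{d}{dt}\E\Tr QU(s)\Bigr|\le\kappa\varepsilon s^4+\varepsilon\int_{s_1+s_2+s_3=s}|\E U(s_2)|_1\,|\E V|_1\,ds_1ds_2 .
\end{equation}

We use this inequality twice. First let $\|Q\|_{\HS}\le1$, so that $|\E V|_1\le1$. The supremum over such $Q$ bounds $\|\E e^{\ii sH_t}-\E e^{\ii sH_0}\|_{\HS}$. Hence $h(t,s):=|\E e^{\ii sH_t}|_1$ satisfies
\[
h(t,s)\le\kappa+\kappa^2s^4+\kappa\int_0^t\!\int_0^s(s-u)\,h(t',u)\,du\,dt' .
\]
Since $h\le\sqrt M$, we may iterate. Using $(3r)!\le8^r\,r!\,(2r)!$, we obtain
\[
h(t,s)\le(\kappa+\kappa^2s^4)\sum_{r\ge0}\frac{(\kappa s^2)^r}{r!\,(2r)!}\le(\kappa+\kappa^2s^4)\,e^{2(\kappa s^2)^{1/3}} .
\]
Now take $Q=I$ in \eqref{eq:master}. Then $V=U(s_1+s_3)$, so the last bound controls both factors in the integral. Integrating over $t\in[0,1]$ finishes the proof.
\end{proof}

The exponent $2/3$ is smaller than one, and this lets us localize in the spectrum. Call $f$ \emph{admissible} if $f''$ is smooth and compactly supported and $\widehat{f''}(s)=O(e^{-|s|^{3/4}})$. Such a function satisfies
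\[
f(x)=f(0)+f'(0)x+\frac1{2\pi}\int\widehat{f''}(s)\,\frac{1+\ii sx-e^{\ii sx}}{s^2}\,ds .
\]
As $H_0$ and $H_1$ have the same mean, Theorem~\ref{thm:trace} gives
\begin{equation}\label{eq:test}
|\E\Tr f(H_1)-\E\Tr f(H_0)|\le C_{\kappa,f}\,\varepsilon .
\end{equation}
Every interval supports a probability density whose first and second primitives are admissible. Indeed, take a translate of the law of $a\sum_jj^{-5/4}u_j$, with $a>0$ small and the $u_j$ independent and uniform on $[-1,1]$. Its Fourier transform has modulus at most $2^{-\lfloor(a|s|/2)^{4/5}\rfloor}$.

We measure outliers by the \emph{excess} of the singular values $\sigma_i(A)$ over a level $\lambda$:
\[
\Ex_\lambda(A):=\sum_i(\sigma_i(A)-\lambda)_+=\min\{\|F\|_*:\|A-F\|\le\lambda\}.
\]
The equality follows from Mirsky's inequality and truncation of the singular values.

\begin{corollary}[One layer]\label{cor:one}
Fix $b,\kappa>0$. Let $S$ be a centered Gaussian $n\times n$ matrix with variances at most $b^2/n$. Suppose that distinct entries have covariances of modulus at most $\varepsilon/n^2$, where $\varepsilon\le\kappa$. Then $\E\,\Ex_{4b}(S)\le C_{b,\kappa}\,\varepsilon+o(1)$, and every moment of $\|S\|$ is bounded in $n$.
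\end{corollary}

\begin{proof}
Let $S_0$ have independent centered Gaussian entries with the same variances. Let $H_1=\bigl(\begin{smallmatrix}0&S\\S^\top&0\end{smallmatrix}\bigr)$, and define $H_0$ from $S_0$ in the same way. Then $\|C_0\|_{\HS}\le2b^2$. The law of $H_0$ is invariant under conjugation by diagonal sign matrices, so $\E e^{\ii sH_0}$ is diagonal and $|\E e^{\ii sH_0}|_1\le1$. Apply \eqref{eq:test} to an admissible $f$ with $(x-4b)_+\le f(x)\le(x-3b)_+$. This gives
\[
\E\,\Ex_{4b}(S)\le C\varepsilon+n\,\E(\|S_0\|-3b)_+ .
\]
The last term tends to zero by Gaussian concentration, since $\E\|S_0\|\le2b$. In particular $\E\|S\|$ is bounded, and all moments of the norm of a Gaussian vector are comparable.
\end{proof}

The same proof, with $H_0$ a Gaussian Wigner matrix and $f$ a smooth step, applies to the symmetric model of \cite{BMP}. At correlation $\rho=O(1/n)$, the expected number of eigenvalues outside $[-2-\eta,2+\eta]$ is at most $C_\eta\,\rho n+o(1)$. Thus $\rho=o(1/n)$ already excludes outliers w.h.p.

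\section{Jacobian in Pruned Networks with Correlated Weights}

From now on, $c_n:=\rho_nd$ is assumed to be bounded. The next theorem shows that correlations of this size create only a bounded amount of spectrum above the i.i.d.\ edge.

\begin{theorem}[Universality up to a bounded excess]\label{thm:outliers}
Fix $L\ge1$ and $\eta>0$. Under (R) or (M), the following hold.
\begin{enumerate}
\item[(i)] Every moment of $\|X_l\|$ is bounded in $n$, and $\|J\|\ge\lambda_L-\eta$ w.h.p.
\item[(ii)] The excess $\Ex_{\lambda_L+\eta}(J)$ is bounded in probability.
\item[(iii)] If $c_n\to0$, then $\|J\|\to\lambda_L$ in probability.
\end{enumerate}
\end{theorem}

We split a pruned layer into its linear part in $Z$ and a remainder, as is done for kernel matrices \cite{FM}. Since $d\gg\log^9n$, we can choose $T=T_n$ with
\[
\sqrt{\log n}\ll T\le\log n,\qquad R:=T\sqrt{2/d}\ll\log^{-4}n .
\]
Put $\chi_a=\one\{|Z_a|\le T\}$ and $\bar q=\E[B_aZ_a^2\chi_a]/\E[Z_a^2\chi_a]=(1+o(1))q$. Define
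\[
S_a:=\sqrt{2/d}\;\bar q\,Z_a,\qquad N_a:=\sqrt{2/d}\,(B_a-\bar q)Z_a\chi_a .
\]
The probability $\P(|\xi|>T)$ decays faster than any power of $n$. Hence $X=S+N$ w.h.p., and all moments of $\|X-S-N\|_{\HS}$ tend to zero. The matrix $S$ is Gaussian, with
\begin{equation}\label{eq:S}
w^2:=\E S_a^2=(2+o(1))\frac qn,\qquad |\E S_aS_b|\le w^2\rho_n=(2+o(1))\frac{c_n}{n^2}\quad(a\ne b).
\end{equation}
This is where the product $\rho d$ comes from.

For the remainder, note that $\E B_a|Z_a|\le q$ for large $n$, and that $\bar q$ minimizes $x\mapsto\E(B_a-x)^2Z_a^2\chi_a$. It follows that
\begin{equation}\label{eq:N}
|N_a|\le R,\qquad \E N_a^2\le2/n,\qquad \E|N_a|\le3\sqrt{2d}/n .
\end{equation}
Moreover, $\E[N_a\mid Z_a]$ is an odd function orthogonal to $Z_a$, so it is orthogonal to all polynomials of degree at most two. The first lemma below, based on the multivariate Mehler expansion \cite{Kib}, turns this orthogonality into small mixed moments. The second compares $N$ with a matrix of independent entries, moment by moment, in the spirit of \cite{BvH}.

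\begin{lemma}[Mixed moments]\label{lem:mehler}
Let $\xi_1,\dots,\xi_m$ be jointly Gaussian standard variables with correlations at most $\rho$ in modulus, and let $T\ge1$. Let $F_a$ be bounded, zero outside $[-T,T]$, and orthogonal under the Gaussian measure to all polynomials of degree less than $r_a$, where $r_a\ge0$. Let $0<\delta\le1$ and $\tau=\sqrt\rho/\delta$, and assume that $m\tau^2\le1/2$. Put $\Theta=e^{2m^2\tau^2T^2}$ and $\Pi=\prod_a\delta^{r_a}\E|F_a(\xi)|$. Then
\[
\Bigl|\E\prod_aF_a(\xi_a)-\prod_a\E F_a(\xi)\Bigr|\le(\Theta-1)\Pi,
\qquad
\Bigl|\E\prod_aF_a(\xi_a)\Bigr|\le\Theta\,\Pi .
\]
\end{lemma}

\begin{proof}
Write the covariance matrix as $I+A$, so that $\|A\|\le m\rho\le1/2$. The density $g_t$ of $\mathcal N(0,I+tA)$ is analytic in the disc $|t|<2$ and satisfies $\partial_tg_t=\frac12\sum_{a\ne b}A_{ab}\partial_a\partial_bg_t$. Thus $\int g_1\prod_aF_a$ is the sum of the Taylor series of $t\mapsto\int g_t\prod_aF_a$ at zero.

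Let $f_{a,j}=\E F_a(\xi)\mathrm{He}_j(\xi)$, where $\mathrm{He}_j(z)=\E(z+\ii\xi)^j$. The term of order zero in the series is $\prod_a\E F_a(\xi)$. The term of order $r$ has modulus at most
\[
\frac{\rho^r}{2^rr!}\sum_{j_1+\dots+j_m=2r}(2r)!\prod_a\frac{|f_{a,j_a}|}{j_a!}
=\E(\sqrt\rho\,\xi)^{2r}\sum_{j_1+\dots+j_m=2r}\prod_a\frac{|f_{a,j_a}|}{j_a!}.
\]
On $[-T,T]$ we have $|\mathrm{He}_j|\le h_j:=\E(T+\xi)^j$. Since $f_{a,j}=0$ for $j<r_a$, it follows that $|f_{a,j}|\le\delta^{r_a-j}h_j\E|F_a(\xi)|$ for all $j$. As $\sum_jh_jx^j/j!=e^{Tx+x^2/2}$, the terms with $r\ge1$ sum to at most $\Pi$ times
\[
\E e^{m(T\tau\xi+\tau^2\xi^2/2)}-1=\frac{1}{\sqrt{1-m\tau^2}}\exp\Bigl(\frac{m^2\tau^2T^2}{2(1-m\tau^2)}\Bigr)-1\le\Theta-1 .
\]
The second inequality follows from the first, because $|\prod_a\E F_a(\xi)|\le\Pi$.
\end{proof}

For a random matrix $A$, define the seminorm $v(A):=\sup_{\|Q\|_{\HS}\le1}\|\Tr Q^\top A\|_{L^2}$. If $A$ is centered, $v(A)^2$ is the norm of its covariance operator.

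\begin{lemma}[The remainder]\label{lem:noise}
We have $v(N)\to0$, and every moment of $\|N\|$ is bounded in $n$. Moreover, $\|N\|\le6$ and $\|J_N\|\le\lambda_L+o(1)$ w.h.p.
\end{lemma}

\begin{proof}
Let $k=\lceil\log^2n\rceil$ and $\delta=d^{-1/5}$. Consider $m\le2k$ distinct entries of $N$, with exponents $m_a\ge1$. The entries of the mask are independent given $Z$, so
\[
\E\prod_aN_a^{m_a}=\E\prod_aF_a(Z_a),\qquad F_a(z):=\E[N_a^{m_a}\mid Z_a=z].
\]
Apply Lemma~\ref{lem:mehler} with $r_a=3$ if $m_a=1$, and $r_a=0$ otherwise. Here $k\tau^2T^2=O(d^{-3/5}\log^4n)\to0$, so $\Theta=e^{o(k)}$. By \eqref{eq:N},
\begin{equation}\label{eq:dom}
\Bigl|\E\prod_aN_a^{m_a}\Bigr|\le\Theta\prod_a\mu_{m_a},\qquad
\mu_1:=\frac{3\sqrt2\,d^{-1/10}}{n},\qquad \mu_j:=\frac2nR^{j-2}\quad(j\ge2).
\end{equation}
For $m=2$ the factor $\Theta$ is bounded, so $v(N)^2\le2/n+O(n^2\mu_1^2)\to0$.

Let $A$ have i.i.d.\ entries $2R(\beta-\nu)$, where $\beta$ is Bernoulli$(\nu)$ and $\nu\le1/2$ solves $4R^2\nu(1-\nu)=2/n$. Then $\nu\to0$. Once $\nu\le1/8$, we have
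\[
\E A_a^j=\frac2n(2R)^{j-2}\bigl[(1-\nu)^{j-1}-(-\nu)^{j-1}\bigr]\ge\mu_j\qquad(j\ge2).
\]
All moments of $A_a$ are nonnegative. Hence the entries of $A'=A+\mu_1\one\one^\top$ have $j$-th moment at least $\mu_j$ for every $j\ge1$.

Given the gates $D$, the trace $\Tr(J_NJ_N^\top)^k$ is a polynomial with nonnegative coefficients, of degree $2k$ in each layer. Taking independent copies of $A'$ and applying \eqref{eq:dom} to each monomial, we get
\[
\E[\|J_N\|^{2k}\mid D]\le e^{o(k)}\,\E[\Tr(J_{A'}J_{A'}^\top)^k\mid D]\le n\,e^{o(k)}\,\E[\|J_{A'}\|^{2k}\mid D].
\]
Lemma~\ref{lem:high} applies to the copies of $A$, while $\|A'-A\|=n\mu_1\to0$ and $n^{1/2k}\to1$. Therefore $\E[\|J_N\|^{2k}\mid D]^{1/2k}\le\lambda_L+o(1)$ w.h.p. The same comparison for one layer without gates gives $\|N\|_{L^{2k}}\le5+o(1)$. Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:outliers}]
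\emph{Part (i).} The moment bounds follow from Corollary~\ref{cor:one}, \eqref{eq:S} and Lemma~\ref{lem:noise}. For the lower bound, put $\bar X_a=X_a\chi_a$, so that $J=J_{\bar X}$ w.h.p. We have $\E\bar X_a=0$, $\E|\bar X_a|\le\sqrt{2d}/n$, $\E\bar X_a^2\sim2/n$ and $|\bar X_a|\le R$. Take $m$ distinct entries, with $m$ and the exponents $m_a$ fixed. Lemma~\ref{lem:mehler}, first with $\delta=T/\sqrt d$ and $r_a=\one\{m_a=1\}$, and then with $\delta=1$, gives
\[
\E\prod_a\bar X_a^{m_a}=
\begin{cases}
O((T/n)^m)&\text{always},\\
(2/n)^m\bigl(\one\{\text{all }m_a=2\}+o(1)\bigr)&\text{if all }m_a\ge2 .
\end{cases}
\]
The same estimates hold for $G$.

For fixed $k$ and $j\in\{1,2\}$, expand $\E(n^{-1}\Tr(J_{\bar X}J_{\bar X}^\top)^k)^j$ over $j$-tuples of closed walks in the layered graph on $\{0,\dots,L\}\times[n]$. These tuples have finitely many shapes. A shape with $e$ distinct edges has at most $e+j$ vertices, with equality only if it consists of $j$ disjoint trees. Every other shape contributes $O(T^e/n)=o(1)$. A closed walk uses each edge of its tree at least twice, so the remaining shapes contribute the same limit as for $G$. By Theorem~\ref{thm:known}(a), $n^{-1}\Tr(JJ^\top)^k\to\mathfrak m_k$ in probability. This quantity is at most $\|J\|^{2k}$, and taking $k$ large proves (i).

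\emph{Parts (ii) and (iii).} Put $\lambda=\lambda_L+\eta$. We show that $\Ex_\lambda(J)$ is bounded in probability, and that it tends to zero in probability if $c_n\to0$. With (i), this proves both parts. By passing to subsequences, we may assume that $q\to0$ or that $q\ge q_0>0$.

\emph{Case $q\to0$.} Fix $b>0$. By \eqref{eq:S} and Corollary~\ref{cor:one}, we can write $S_l=S_l'+S_l''$ with
\[
\|S_l'\|\le4b,\qquad \E\|S_l''\|_*\le C_bc_n+o(1).
\]
If $b$ is small enough, Lemma~\ref{lem:noise} gives $\|J_{N+S'}\|\le\lambda$ w.h.p. Replacing the layers one at a time, we obtain w.h.p.
\[
\Ex_\lambda(J)\le\|J-J_{N+S'}\|_*\le\sum_l\|S_l''\|_*\prod_{j\ne l}\max(\|X_j\|,6+4b).
\]
The products are bounded in probability, which proves both claims.

\emph{Case $q\ge q_0$.} This case arises only under (R). Let $\cF$ be generated by the masks and the gates, so that the weights are Gaussian given $\cF$. Let $\mathsf T$ be the block matrix, indexed by $\{0,\dots,L\}$, with identity blocks on the diagonal, $-X_lD_{l-1}$ in position $(l,l-1)$, and zeros elsewhere. If $\iota_l$ is the inclusion of the $l$-th block, then $\iota_L^\top\mathsf T^{-1}\iota_0=J$. Set
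\[
\Sigma=\begin{pmatrix}0&\mathsf T\\\mathsf T^\top&0\end{pmatrix},\qquad
V=\begin{pmatrix}\iota_0&0\\0&\iota_L\end{pmatrix},\qquad
H_1=\Sigma+\lambda^{-1}VV^\top,\qquad
\mathcal J=V^\top\Sigma^{-1}V=\begin{pmatrix}0&J^\top\\J&0\end{pmatrix}.
\]
Count the positive eigenvalues of $\bigl(\begin{smallmatrix}\Sigma&V\\V^\top&-\lambda I\end{smallmatrix}\bigr)$ using each of its two Schur complements, $H_1$ and $-\lambda I-\mathcal J$. This gives
\begin{equation}\label{eq:inertia}
\#\{\text{positive eigenvalues of }H_1\}=(L+1)n+\#\{i:\sigma_i(J)>\lambda\}.
\end{equation}
If $\|J\|<\lambda$, we also have
\begin{equation}\label{eq:woodbury}
H_1^{-1}=\Sigma^{-1}-\Sigma^{-1}V(\lambda I+\mathcal J)^{-1}V^\top\Sigma^{-1}.
\end{equation}

Define $X_l^0$, $J^0$ and $H_0$ with the same masks and gates, but from Gaussian matrices with independent entries. Apply Lemma~\ref{lem:high} with $k=\log^2n$, and then Markov's inequality. On $\Omega_n$, with conditional probability $1-o(1/n)$, we have $\|J^0\|\le\lambda-\eta/2$ and $\max_l\|X_l^0\|\le6$. In that event, \eqref{eq:inertia} and \eqref{eq:woodbury} show that $H_0$ has exactly $(L+1)n$ positive eigenvalues and no eigenvalue in $[-\gamma,\gamma]$, where $\gamma=\gamma(L,\eta)>0$. Choose an admissible $f$ with $\one_{[0,\infty)}\le f\le\one_{[-\gamma,\infty)}$. Then
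\[
\E[\Tr f(H_0)\mid\cF]\le(L+1)n+o(1)\quad\text{on }\Omega_n .
\]

We check the hypotheses of Theorem~\ref{thm:trace} given $\cF$, with $M=2(L+1)n$. The means agree. The covariances differ by at most $2\rho_n/d\le2c_n/(q_0n)^2$, so $\varepsilon=O(c_n)$. Also, $\|C_0\|_{\HS}^2\le4Ln^2(2/d)^2=O(1)$. Finally, the law of $H_0$ is invariant under conjugation by $\diag(O,O)$, for every diagonal sign matrix $O$ of size $(L+1)n$. Thus $\E[e^{\ii sH_0}\mid\cF]$ has at most two nonzero entries in each row, and its $|\cdot|_1$ norm is at most $2$. Now \eqref{eq:test} and \eqref{eq:inertia} give
\[
\E\bigl[\#\{i:\sigma_i(J)>\lambda\}\mid\cF\bigr]\le Cc_n+o(1)\quad\text{on }\Omega_n .
\]
Since $\Ex_\lambda(J)\le\|J\|\,\#\{i:\sigma_i(J)>\lambda\}$, both claims follow.
\end{proof}

Theorem~\ref{thm:outliers} shows that pruning can repair a correlated initialization. For instance, correlations of size $n^{-1/2}$ can make the norm of a single dense layer diverge like $n^{1/4}$. After pruning to any effective fan-in $\log^9n\ll d\ll\sqrt n$, the whole Jacobian has the i.i.d.\ norm again.

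\section{Jacobian at the Critical Correlation}

When $\rho_nd\to c>0$, outliers can appear, and stability depends on whether they grow exponentially with the depth. The basic example is the \emph{equicorrelated} model
\begin{equation}\label{eq:equi}
Z_l=\sqrt{1-\rho_n}\;Z_l^0+\sqrt{\rho_n}\;\xi_l\one\one^\top,
\end{equation}
where the $\xi_l$ and the entries of the $Z_l^0$ are independent standard Gaussians. Up to normalization, this is the model simulated in \cite{DHSSY}. We show that it has the largest exponential growth rate of all. For $\alpha\ge1$, let
\[
\Gamma_L:=\limsup_{n\to\infty}\ \sup\|J\|_{L^\alpha},
\]
where the supremum is over all $\rho_n$-correlated laws of the layers.

\begin{theorem}[The critical constant]\label{thm:pi}
Assume (R) or (M), and suppose that $\rho_nd\to c\in[0,\infty)$. Fix $\alpha\ge1$ and put $\theta=\|\xi\|_{L^\alpha}\sqrt{c/2}$.
\begin{enumerate}
\item[(i)] If $\theta\le1$, then $\lambda_L\le\Gamma_L\le e^{o(L)}$ as $L\to\infty$.
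\item[(ii)] If $\theta>1$, then $\theta^L\le\Gamma_L\le C\theta^L$, with $C$ independent of $L$.
\item[(iii)] In the model \eqref{eq:equi}, $n^{-1}\one^\top J\one\to(c/2)^{L/2}\xi_1\cdots\xi_L$ in $L^\alpha$. In particular, $\|J\|$ does not converge in probability to a constant if $c>0$.
\end{enumerate}
For $\alpha=1$ we have $\theta=\sqrt{c/\pi}$. Consequently, the Jacobian is stable for every choice of covariances if and only if $c\le\pi$.
\end{theorem}

We first bound the coefficients $\langle y,Jx\rangle$ for fixed vectors $x,y$. For this purpose a layer can be replaced by a matrix whose entries have size $1/n$, which is small enough to take absolute values along every path. The replacement is a form of weak regularity \cite{FK}, and we obtain it by the spectral argument of \cite{Sze}. We then use Theorem~\ref{thm:outliers} to pass from coefficients to the norm.

\begin{lemma}[The coherent part of a layer]\label{lem:reg}
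There is a linear function $K$ of $Z$ such that $\max_a\E K_a^2\le(2c+o(1))/n^2$ and $v(X-K)\to0$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:noise}, $v(X-S)\to0$, so it suffices to approximate $S$. Write the covariance operator of $S$ on $\mathbb R^{n^2}$ as $w^2I+Q$, where $Q$ has zero diagonal. By \eqref{eq:S}, $|Q_{ab}|\le c'/n^2$ with $c'=2c+1$, and so $\|Q\|_{\HS}\le c'$.

Fix $\varepsilon>0$. At most $(c'/\varepsilon)^2$ eigenvalues of $Q$ exceed $\varepsilon$ in modulus. Choose orthonormal eigenvectors for them. Each such vector $u$ satisfies $|u_a|\le|(Qu)_a|/\varepsilon\le c'/(\varepsilon n)$. Given $\eta>0$, partition $[n]^2$ according to the values of $\lfloor nu_a/\eta\rfloor$ for all these $u$. The number of cells is bounded in $n$.

Let $P$ be the orthogonal projection that averages over each cell with at least $n^{3/2}$ elements and vanishes on the other cells. Each of our eigenvectors satisfies $\|(I-P)u\|^2\le\eta^2+O(n^{-1/2})$. For $K=PS$, it follows that
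\[
v(S-K)^2\le w^2+\|(I-P)Q(I-P)\|\le w^2+\varepsilon+c'(c'/\varepsilon)^2(\eta^2+o(1)).
\]
This is at most $2\varepsilon$ if $\eta$ is small and $n$ is large. By \eqref{eq:S}, an average of at least $n^{3/2}$ entries of $S$ has variance at most $w^2n^{-3/2}+w^2\rho_n=(2c+o(1))/n^2$. This bound does not depend on $\varepsilon$, so we may let $\varepsilon\to0$ slowly with $n$.
\end{proof}

\begin{lemma}[Coefficients of the Jacobian]\label{lem:coef}
For every $L\ge0$, with the conventions $J=I$ and $\theta^0=1$ when $L=0$,
\[
\sup_{\|x\|=\|y\|=1}\|\langle y,Jx\rangle\|_{L^\alpha}\le2\theta^L+o(1).
\]
\end{lemma}

\begin{proof}
Let $L\ge1$, and let $K_l$ be given by Lemma~\ref{lem:reg}. All moments of $\|X_l\|$ and of $\|K_l\|\le\|K_l\|_{\HS}$ are bounded. By telescoping,
\[
\langle y,(J-J_K)x\rangle=\sum_l\langle y_l,(X_l-K_l)x_l\rangle,
\]
where $(x_l,y_l)$ is independent of $(X_l,K_l)$ and has bounded moments. The $l$-th term is $O(v(X_l-K_l))$ in $L^2$, and all its moments are bounded. Hence, uniformly over unit vectors,
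\begin{equation}\label{eq:replace}
\|\langle y,(J-J_K)x\rangle\|_{L^\alpha}\to0 .
\end{equation}
Next,
\[
|\langle y,J_Kx\rangle|\le\sum_{i_0,\dots,i_L}|y_{i_L}||x_{i_0}|\prod_{l=1}^L|(K_l)_{i_li_{l-1}}|\prod_{l=1}^{L-1}(D_l)_{i_li_l}.
\]
The layers are independent, and each entry of $K_l$ is a centered Gaussian. Apply Minkowski's inequality given the gates, and use $\sum_i|x_i|\le\sqrt n$ and $\sum_i|y_i|\le\sqrt n$. The conditional $L^\alpha$ norm is then at most
\[
\bigl(\|\xi\|_{L^\alpha}\sqrt{2c+o(1)}\bigr)^L\prod_{l=1}^{L-1}\frac{\Tr D_l}{n}.
\]
Since $\Tr D_l/n\to1/2$, this converges in $L^\alpha$ to $2\theta^L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pi}]
In the model \eqref{eq:equi}, take $K_l=w\sqrt{\rho_n}\,\xi_l\one\one^\top$. Then $v(S_l-K_l)\le w\to0$, so the proof of \eqref{eq:replace} applies. Moreover, $n^{-1}\one^\top J_K\one=\prod_l(w\sqrt{\rho_n}\,\xi_l\Tr D_{l-1})$ and $nw\sqrt{\rho_n}\to\sqrt{2c}$. This proves (iii), since the limit has unbounded support when $c>0$. It also gives $\Gamma_L\ge\theta^L$. Theorem~\ref{thm:outliers}(i) gives $\liminf_n\E\|J\|\ge\lambda_L$ for every choice of covariances.

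For the upper bounds, we split blocks of layers into a part of controlled norm and a compact part, as for quasi-compact operators \cite{Hen}. Fix $\ell\ge1$, write $L=k\ell+r$ with $0\le r<\ell$, and factor
\[
J=J'J^{(k)}\cdots J^{(1)}.
\]
The factors are independent. Each $J^{(i)}$ is a Jacobian of depth $\ell$, and $J'$ has depth $r$, so $\|J'\|_{L^\alpha}\le C_\ell$. By Theorem~\ref{thm:outliers} and the Cauchy--Schwarz inequality, there is a constant $b_\ell\ge1$ such that, for large $n$ and all covariances,
\[
\bigl\|J^{(i)}\,\one\{\Ex_{\lambda_\ell+1}(J^{(i)})>b_\ell\}\bigr\|_{L^\alpha}\le1 .
\]
When this excess is at most $b_\ell$, let $A_i$ be $J^{(i)}$ with its singular values truncated at $\lambda_\ell+1$. Otherwise let $A_i=J^{(i)}$. With $F_i=J^{(i)}-A_i$, we have
\[
\|A_i\|_{L^\alpha}\le\Lambda:=\lambda_\ell+2,\qquad \|F_i\|_*\le b_\ell .
\]

Expand $\prod_i(A_i+F_i)$, and group the terms by the first and last positions at which an $F$ occurs:
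\begin{align*}
J^{(k)}\cdots J^{(1)}=A_k\cdots A_1&+\sum_iA_k\cdots A_{i+1}F_iA_{i-1}\cdots A_1\\
&+\sum_{i<j}A_k\cdots A_{j+1}\,\bigl(F_jM_{ij}F_i\bigr)\,A_{i-1}\cdots A_1 .
\end{align*}
Here $M_{ij}=J^{(j-1)}\cdots J^{(i+1)}$ is a Jacobian of depth $\ell(j-i-1)$, independent of $F_i$ and $F_j$. Let $y_a$ be the right singular vectors of $F_j$, and $x_b$ the left singular vectors of $F_i$. Then
\[
\|F_jM_{ij}F_i\|\le\sum_{a,b}\sigma_a(F_j)\,\sigma_b(F_i)\,|\langle y_a,M_{ij}x_b\rangle| .
\]
Condition on $F_i$ and $F_j$. Minkowski's inequality and Lemma~\ref{lem:coef} give
\[
\|F_jM_{ij}F_i\|_{L^\alpha}\le2b_\ell^2\,\theta^{\ell(j-i-1)}+o(1).
\]
By the independence of the blocks, we conclude that
\begin{equation}\label{eq:blocks}
\Gamma_L\le C_\ell\Bigl(\Lambda^k+kb_\ell\Lambda^{k-1}+2b_\ell^2\sum_{1\le i<j\le k}\Lambda^{(k-j)+(i-1)}\,\theta^{\ell(j-i-1)}\Bigr).
\end{equation}

If $\theta\le1$, then \eqref{eq:blocks} gives $\limsup_LL^{-1}\log\Gamma_L\le\ell^{-1}\log(\lambda_\ell+2)$. Since $\lambda_\ell^2\le e(2\ell+1)$, letting $\ell\to\infty$ proves (i). If $\theta>1$, choose $\ell$ with $\Lambda\le\theta^\ell/2$. The last sum in \eqref{eq:blocks} is then at most $4\theta^{\ell k}$, and the first two terms are $O(\theta^{\ell k})$. This proves (ii).
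\end{proof}

There are therefore three regimes. For $c=0$ the correlations do not affect the limiting norm. For $0<c\le\pi$ they can change it, but cannot make it grow exponentially. For $c>\pi$ they can. The mean square of the norm ($\alpha=2$) becomes unstable earlier, as soon as $c>2$, so a second-moment computation would not find the threshold $\pi$.

\section{Further Results: the Actual ReLU Gates}\label{sec:gates}

Let $J^{\rm ReLU}$ denote \eqref{eq:J} with the actual gates $D_l=\diag\phi'(Y_l)$. If a pre-activation is zero, we set its gate by an independent fair coin.

An \emph{orientation} is a choice of diagonal sign matrices $O_0,\dots,O_L$. It replaces $W_{\rm in}$ by $O_0W_{\rm in}$ and $X_l$ by $O_lX_lO_{l-1}$. This operation commutes with pruning, and a fixed orientation preserves the modulus of every correlation. The next statement adapts a sign-flipping argument used in \cite{HN} for independent symmetric weights.

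\begin{proposition}[Bernoulli gates are exact on average]\label{prop:orient}
If the orientation is uniform and independent of the weights, then the singular values of $J^{\rm ReLU}$ have the same law as those of $J$.
\end{proposition}

\begin{proof}
In the reoriented network, put $\tilde Y_l=O_lY_l$. Then $\tilde Y_0=W_{\rm in}x$ and $\tilde Y_l=X_lD_{l-1}\tilde Y_{l-1}$, so $\tilde Y_l$ does not involve $O_l$. The gate $D_l$ records the signs of $O_l\tilde Y_l$. Its entries are therefore independent fair coins given $W_{\rm in}$, $X_1,\dots,X_L$ and the earlier gates. Diagonal matrices commute, so the Jacobian equals $O_LX_LD_{L-1}\cdots X_1D_0O_0$.
\end{proof}

Thus Theorems~\ref{thm:outliers} and~\ref{thm:pi} describe actual ReLU networks, averaged over orientations. If $c\le\pi$, Markov's inequality shows that, for any covariances and large $n$, all but a fraction $1/L$ of the orientations satisfy $\E\|J^{\rm ReLU}\|\le e^{o(L)}$. If $c>\pi$, some orientation of \eqref{eq:equi} satisfies $\E\|J^{\rm ReLU}\|\ge(c/\pi)^{L/2}-o(1)$. Exceptional orientations do exist when $0<c\le\pi$, because the correlations can align with the positive activations.

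\begin{proposition}[An exceptional orientation]
Consider the dense model \eqref{eq:equi} with $n\rho_n\to c>0$, and let $Y_0$ be an independent standard Gaussian vector. There is $\beta=\beta(c)>1$ such that $\liminf_n\E\|J^{\rm ReLU}\|\ge\beta^{\lfloor(L-1)/2\rfloor}$.
\end{proposition}

\begin{proof}
Since $Y_L=J^{\rm ReLU}Y_0$, the norm is at least $\|Y_L\|/\|Y_0\|$. Given $a=\phi(Y_{l-1})\ne0$, we have
\[
Y_l=\sqrt{2/n}\,\|a\|\Bigl(\sqrt{1-\rho_n}\,g_l+\sqrt{n\rho_n}\,\xi_l\,\frac{\langle a,\one\rangle}{\sqrt n\,\|a\|}\,\one\Bigr),
\]
where $g_l$ is a standard Gaussian vector independent of $\xi_l$ and of the past. Define
\[
\psi(\mu)=\sqrt2\,\|(\xi+\mu)_+\|_{L^2},\qquad
m(\mu)=\frac{\|(\xi+\mu)_+\|_{L^1}}{\|(\xi+\mu)_+\|_{L^2}}\in(0,1],
\]
and let $\mu_0=0$ and $\mu_l=\sqrt c\,\xi_l\,m(\mu_{l-1})$. Note that $\psi(0)=1$. By induction and the law of large numbers, $\|Y_L\|/\|Y_0\|$ converges in law to $\sqrt{1+\mu_L^2}\prod_{l=1}^{L-1}\psi(\mu_l)$.

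The sign of $\psi''(\mu)$ is that of $\P(\xi+\mu>0)\,\E(\xi+\mu)_+^2-(\E(\xi+\mu)_+)^2$, which is positive by Cauchy--Schwarz. By Jensen's inequality, the continuous function $\Psi(\mu)=\E\psi(\sqrt c\,\xi\,m(\mu))$ exceeds one everywhere. Also, $|\mu_l|\le\sqrt c$ with conditional probability at least $1/2$. Hence
\[
\E[\psi(\mu_l)\psi(\mu_{l+1})\mid\mu_{l-1}]=\E[\psi(\mu_l)\Psi(\mu_l)\mid\mu_{l-1}]\ge\beta:=1+\tfrac12\min_{|\mu|\le\sqrt c}\psi(\mu)(\Psi(\mu)-1).
\]
Group the factors in pairs, bound a leftover last factor using $\Psi\ge1$, and apply Fatou's lemma.
\end{proof}

\section{Conclusion and Limitations}

Correlation and pruning act on the Jacobian through the single parameter $\rho d$. Over all Gaussian covariances, the norm is universal exactly when $\rho d\to0$, and it is stable exactly when the limit of $\rho d$ is at most $\pi$. At the same small density $p$, random pruning tolerates about $2\log(1/p)$ times more correlation than magnitude pruning.

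These thresholds concern Bernoulli gates or, equivalently, actual ReLU networks with a random orientation. For a prescribed orientation of a dense network, we have shown that no $c>0$ guarantees stability, but we have not proved that $\rho=o(1/n)$ does. The width tends to infinity before the depth, the layers are independent, and magnitude pruning is treated only at vanishing density. Finally, stability refers to the expected norm. By Theorem~\ref{thm:pi}(iii), the \emph{typical} norm in the equicorrelated model grows exponentially once $c>2e^{-2\E\log|\xi|}\approx7.12$. The worst-case threshold for typical growth thus lies between $\pi$ and this value, and we leave it open.

\end{document}
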